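\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\darwin}{\textsc{Darwin}}
\newcommand{\universal}{\texttt{UniversalSearch}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\mpara}[1]{\medskip\noindent\textbf{#1}}

\title{A Short Analysis of Adaptive Rule Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interactive labeling systems must decide which rules to show an annotator who will answer only a few questions. In the \darwin\ system of Galhotra, Golshan and Tan, the \universal\ algorithm decides greedily from noisy classifier scores. Their main theorem says that it finds a constant fraction of the optimal number of positives with probability $1-o(1)$. Their argument rests on five lemmas about the scores.

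We replace these lemmas with one deterministic inequality. Under the conventions of the original proof, it gives the theorem in a few lines, with probability one and for every classifier. A single use of Hoeffding's inequality then handles arbitrarily overlapping rules, which the original proof does not treat. The conventions are left unstated in the original, and we show that the theorem is false if they are simply dropped.
\end{abstract}

\section{Introduction}

Weak supervision labels a corpus with heuristic rules. \darwin~\cite{darwin} proposes such rules one at a time and asks an oracle whether each is precise. Its \universal\ traversal discards the rules whose average classifier score is at most $1/2$. Among the others, it queries the one with the largest total score, called the \emph{benefit}.

Theorem~1 of \cite{darwin} states that this procedure is a constant approximation with probability $1-o(1)$.\footnote{All references to \cite{darwin} are to the arXiv version.} The proof bounds the expected benefit from both sides, proves two tail bounds, and compares all pairs of rules (Lemmas~2--6 there). It also uses a further estimate, on precision, whose proof is omitted. Finally, it relies on three conventions that are not among the stated assumptions.

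\begin{itemize}
\item[(T1)] \textbf{The optimal rule survives the filter.} The proof lets it compete with the chosen rule.
\item[(T2)] \textbf{The oracle accepts the chosen rule.} The proof counts that rule's positives as found.
\item[(T3)] \textbf{Rules are treated as disjoint.} The proof sums scores over all sentences of a rule, new or not, and takes a bound for one iteration as a bound for the whole run.
\end{itemize}

No proof can avoid all such conventions, because the stated assumptions alone do not imply the theorem.

\begin{example}\label{ex:decoy}
The classifier is perfect, the budget is one query, and the oracle requires precision $0.8$. There are three disjoint rules: a seed covering $\ell$ positives, a good rule covering $\ell^2$ positives, and a decoy covering $2\ell^2$ sentences with precision $0.7$. The decoy passes the filter and has the largest benefit, so it is queried and rejected. The algorithm ends with $\ell$ positives, whereas the optimum is $\ell+\ell^2$.
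\end{example}

Our proof starts from the observation that the filter already does the work of the five lemmas. A surviving rule has average score between $1/2$ and $1$, so its benefit is within a factor of two of the number of sentences it adds. We obtain the following results.

\begin{itemize}
\item Under (T1)--(T3), the theorem of \cite{darwin} holds with probability one, for every classifier and every budget. The ratio is $2/7$ at precision $0.8$ (Theorem~\ref{thm:main}a).
\item A short probabilistic argument replaces (T3) by two conditions on the input and allows arbitrary overlaps (Theorem~\ref{thm:main}b). In both parts, violations of (T1) and (T2) enter only through an explicit loss term.
\item Neither the loss term nor the two conditions can be removed (Section~\ref{sec:counter}). We also give conditions on the input alone under which none of (T1)--(T3) is needed (Theorem~\ref{thm:input}).
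\end{itemize}

\section{Preliminaries \& Problem Definition}

Let $S$ be a corpus of $n$ sentences and let $P^*\subseteq S$ be its positives. Write $\pos(A)=|A\cap P^*|$. The hierarchy $\mathcal H$ consists of $m=O(n)$ rules. Rule $r$ covers a set $C_r\subseteq S$ and has precision $\pos(C_r)/|C_r|$.

\mpara{Oracle.} A rule is \emph{acceptable} if the oracle answers YES on it. Acceptable rules have precision at least a constant $\pi>0$; in \cite{darwin}, $\pi=0.8$. We are given an acceptable seed $r_0\in\mathcal H$ and a budget $b\le m$.

\begin{problem}[\cite{darwin}]\label{prob}
With at most $b$ oracle queries, collect accepted rules that, together with $r_0$, cover as many positives as possible.
\end{problem}

\mpara{The algorithm.} Let $P_0=C_{r_0}$. In round $t=1,\dots,b$, sentence $s$ has a score $X_{s,t}\in[0,1]$, and rule $r$ has benefit
\[
B_t(r)=\sum_{s\in C_r\setminus P_{t-1}}X_{s,t}.
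\]
A \emph{candidate} is an unqueried rule that passes the filter $B_t(r)>\frac12|C_r\setminus P_{t-1}|$. \universal\ queries a candidate $r_t$ of maximum benefit. If the answer is YES, then $P_t=P_{t-1}\cup C_{r_t}$. If it is NO, or there is no candidate, then $P_t=P_{t-1}$.\footnote{We follow the prose of \cite[Section~3.5]{darwin}, which filters before maximizing, as does the proof there. The printed pseudocode differs: its line~8 retries a filtered rule and its line~10 resets the covered set. We average over the same sentences that the benefit sums over. Example~\ref{ex:decoy} is unaffected by these choices.}

\mpara{Classifier model.} In \cite{darwin}, a score exceeds $\theta\ge1/2$ with probability $\beta$ for a positive and $\beta'<\beta$ for a negative, and is otherwise below $1-\theta$. Scores of different sentences are treated as independent. Every rule is assumed to cover at least $c\log n$ sentences, for a sufficiently large constant $c$.

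Our deterministic results use none of this. For the probabilistic ones, we assume that the vectors $(X_{s,1},\dots,X_{s,b})$, $s\in S$, are independent. Thus scores may be drawn once or redrawn in every round. We write $\mu$ for an upper bound on the expected score of a negative. In the model above one may take $\mu=\beta'+(1-\beta')(1-\theta)$.

The only outside result we use is Hoeffding's inequality~\cite{hoeffding}. If $Z$ is a sum of $N$ independent $[0,1]$-valued variables and $\epsilon>0$, then each of the events $Z\ge \mathbb EZ+\epsilon N$ and $Z\le \mathbb EZ-\epsilon N$ has probability at most $e^{-2\epsilon^2N}$.

\section{Theoretical Analysis}

\mpara{Notation.} Fix an optimal solution $o_1,\dots,o_k$ of Problem~\ref{prob}, where $1\le k\le b$ (the case $k=0$ is trivial). Let $\OPT$ be the number of positives it covers together with the seed, and let $\ALG=\pos(P_b)$. Put $D_t=P_t\setminus P_{t-1}$ and $D=P_k\setminus P_0$, so that $D_1,\dots,D_k$ partition $D$. Let $d$ be the largest number of accepted queries that cover the same positive.

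Call a round $t\le k$ \emph{lost} if its query is rejected, or if $o_t$ is neither a candidate nor fully covered by $P_{t-1}$. The \emph{loss} is
\[
L=\sum_{t\text{ lost}}\pos(C_{o_t}\setminus P_{t-1}).
\]
Conventions (T1) and (T2) give $L=0$, and (T3) gives $d\le1$.

\begin{lemma}\label{lem}
Every run satisfies $\OPT-L\le\ALG+2|D|$.
\end{lemma}

\begin{proof}
In a round $t\le k$ that is not lost, either $C_{o_t}\setminus P_{t-1}$ is empty or
\begin{equation}\label{eq:key}
|C_{o_t}\setminus P_{t-1}|\;\le\;2B_t(o_t)\;\le\;2B_t(r_t)\;\le\;2|D_t|.
\end{equation}
The three steps use the filter, the greedy choice, and the bound $X_{s,t}\le1$. Every positive counted by $\OPT$ but not by $\ALG$ lies in some $C_{o_t}\setminus P_{t-1}$. Summing over $t$ proves the claim.
\end{proof}

\begin{theorem}\label{thm:main}
For every budget, \universal\ has the following guarantees.
\begin{itemize}
\item[(a)] Every run satisfies $\OPT-L\le(1+2d/\pi)\,\ALG$. In particular, under (T1)--(T3), $\ALG\ge\frac{\pi}{\pi+2}\,\OPT$.
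\item[(b)] Suppose $\mu<1/2$ and put $\gamma=(1-2\mu)/4$. However the rules overlap, with probability $1-O(1/n)$,
\[
\OPT-L\le\max\bigl\{(1+2/\gamma)\,\ALG,\ \ 3\gamma^{-2}k\ln n\bigr\}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Summing over the accepted queries gives
\[
|D|\le\sum|C_{r_t}|\le\frac1\pi\sum\pos(C_{r_t})\le\frac d\pi\,\ALG.
\]
Now apply Lemma~\ref{lem}.

(b) Suppose the inequality fails. Comparing Lemma~\ref{lem} with the first term of the maximum gives $\ALG<\gamma|D|$. The lemma then gives $\OPT-L\le3|D|$, which we compare with the second term. Hence
\begin{equation}\label{eq:bad}
\pos(D)<\gamma|D|\qquad\text{and}\qquad |D|>\gamma^{-2}k\ln n.
\end{equation}
Each round adds one rule or nothing, so there are at most $(m+1)^k$ possible sequences $(D_1,\dots,D_k)$. Before drawing the scores, fix one that satisfies \eqref{eq:bad}, and let $Z=\sum_{t\le k}\sum_{s\in D_t}X_{s,t}$. The sets $D_t$ are disjoint, so $Z$ has $|D|$ independent terms, and
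\[
\mathbb EZ\le\pos(D)+\mu|D|\le(\tfrac12-\gamma)|D|.
\]
Because of the filter, the algorithm can produce this sequence only if $Z\ge|D|/2$. By Hoeffding's inequality, that has probability at most $e^{-2\gamma^2|D|}\le n^{-2k}$. The total failure probability is therefore at most $((m+1)/n^2)^k=O(1/n)$.
\end{proof}

\mpara{Discussion.} Lemma~\ref{lem} and part~(a) are the entire proof of the theorem of \cite{darwin} under the conventions used there. The coverage ratio supplied by Lemmas~2--6 of \cite{darwin} tends to $0$ with $\beta'$, that is, as the classifier improves. In \eqref{eq:key} it is $1/2$ for every classifier. Since $d\le b$, part~(a) also makes (T3) unnecessary for any fixed budget.

Part~(b) gives a ratio that depends on neither the budget nor the overlap. Outside an event of probability $O(1/n)$, a run with $L=0$ has $\ALG\ge\frac{\gamma}{\gamma+2}\OPT$, provided that $\mu<1/2$ and $\OPT>3\gamma^{-2}k\ln n$. Both conditions have counterparts in \cite{darwin}. The first says that a purely negative rule falls below the filter in expectation. It underlies the assertion there that surviving rules have precision bounded away from zero. The second is the minimum coverage assumption with overlaps counted once: disjoint optimal rules of size at least $c\ln n$ give $\OPT\ge\pi ck\ln n$. Part~(b) does not use $\pi$, so it also applies when precision must come from the classifier alone.

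The loss $L$ depends on the run. The next result, which is not needed for Theorem~\ref{thm:main}, has hypotheses on the input only. It is proved in the Appendix.

\begin{theorem}\label{thm:input}
Let $\delta>0$. Suppose that every sentence satisfies at most $\Delta$ rules, and every rule covers at least $2\delta^{-2}\ln n$ sentences. Suppose that in each round the expected average score over $C_r$ is at least $\frac12+2\delta$ if $r$ is acceptable, and at most $\frac12-2\delta$ otherwise. Then with probability $1-O(n^{-2})$,
\[
\OPT\le\Bigl(1+\frac{3\Delta^2}{2\pi\delta}\Bigr)\ALG.
\]
\end{theorem}

\section{Counterexamples}\label{sec:counter}

We show that each qualification in Theorem~\ref{thm:main}b is needed. The four instances below satisfy all the stated assumptions of \cite{darwin}, yet have $\ALG/\OPT\to0$ with probability $1-o(1)$.

\mpara{Setup.} Let $\ell\to\infty$ through multiples of $10$. The seed consists of $\ell$ positives, and the oracle accepts exactly the rules of precision at least $0.8$. In each instance $n=\Theta(\ell^2)$, $m=O(n)$, and every rule covers at least $\ell$ sentences. Scores are drawn once, and $\theta=1/2$.

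In the first three instances, scores are $0$ or $1$ and $\beta=0.9$. The corpus there consists of $O(\ell)$ disjoint blocks of size at least $\ell$, one of which is the seed. By Hoeffding's inequality, with probability $1-o(1)$ every block's average score is within $0.01$ of its mean. We argue on this event.

\mpara{Loss from rejected queries.} Take Example~\ref{ex:decoy} with $\beta'=0.1$. The good rule is a candidate. The decoy has average score at least $0.65$, and so benefit at least $1.3\ell^2$. It is still queried, and $\ALG=\ell$ while $\OPT>\ell^2$.

\mpara{Loss from the filter.} Let $\beta'=0.1$ and $b=\ell$. There are $\ell$ rules sharing a block of $9\ell$ positives, and each has a private block of $\ell$ sentences with precision $0.3$. All these rules have precision $0.93$, so no query is rejected. After the first query, however, only private blocks remain. Their average scores are at most $0.35$, so there are no more candidates. Thus $\ALG\le11\ell$ and $\OPT\ge0.3\ell^2$.

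\mpara{The condition $\mu<1/2$.} Let $\beta'=0.6$ and $b=\ell$. There are $\ell$ disjoint rules of $\ell$ positives each. Another $\ell$ rules share a block of $8\ell$ positives, and each has a private block of $2\ell$ negatives. All rules are acceptable and remain candidates until queried, so $L=0$. Unqueried rules of the second kind have benefit at least $1.18\ell$, so they take the whole budget. Thus $\ALG=9\ell$ and $\OPT\ge\ell^2$. Since $d=\ell$, the linear dependence on $d$ in part~(a) is also necessary.

\mpara{The term involving $k$.} Positives always score $0.9$. Negatives score $1$ with probability $0.1$, and $0$ otherwise. Each rule other than the seed covers the seed and one private sentence. That sentence is positive for $\ell^2$ rules and negative for $20\ell^2$ rules. Let $b=\ell^2$. Then $L=0$ and $\mu=0.1$. With probability $1-o(1)$, at least $\ell^2$ negatives score $1$, and their rules take the whole budget. Thus $\ALG=\ell$ and $\OPT>\ell^2$.

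\section{Related Work}

\noindent\textbf{Weak supervision.} The problem, the algorithm and the score model are due to Galhotra, Golshan and Tan~\cite{darwin}. We know of no other proof or correction of their theorem. Boecking et al.~\cite{iws} also learn labeling rules from user feedback on proposed rules.

\mpara{Greedy coverage.} Charging each optimal set to one greedy step, as in Lemma~\ref{lem}, is a classical device going back to Fisher, Nemhauser and Wolsey~\cite{fnw}. Greedy algorithms whose steps are only approximately best are analyzed by Hochbaum and Pathria~\cite{hp}, Chekuri and Kumar~\cite{ck}, and Goundan and Schulz~\cite{gs}. What we add is that the filter of \universal\ makes each step approximately best among the candidates, whatever the scores are.

\mpara{Coverage under noise.} A union bound over all choices of $k$ sets is standard once the optimum is of order $k\log m$; see McGregor and Vu~\cite[Lemma~8]{mv}. Part~(b) uses that idea. Hassidim and Singer~\cite{hs} show that the greedy algorithm can fail in a different model, where noise perturbs the values of the objective function.

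\section{Conclusion}

Under the conventions of its original proof, the guarantee for \universal\ follows from the filter and the precision of the oracle, with no concentration argument. Arbitrary overlaps cost one tail bound. A classifier that is merely better than random does not suffice without further conditions: rejected queries and filtered optimal rules can each make the approximation ratio tend to zero.

\appendix
\section{Proof of Theorem~\ref{thm:input}}

\begin{proof}
Apply Hoeffding's inequality to each rule in each round. With probability at least $1-mb\,n^{-4}=1-O(n^{-2})$, every sum $\sum_{s\in C_r}(X_{s,t}-\frac12)$ is at least $\delta|C_r|$ if $r$ is acceptable, and at most $-\delta|C_r|$ otherwise. Assume this event.

Call $r$ \emph{touched} if $|C_r\cap P_b|\ge2\delta|C_r|$. For an untouched rule, deleting the sentences of $P_{t-1}$ changes the sum above by less than $\delta|C_r|$. So in every round, an untouched rule passes the filter exactly when it is acceptable. Rejected queries are therefore touched. Accepted queries are touched too, since they are fully covered and $2\delta\le1/2$.

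Let $W$ be the sum of $|C_r|$ over all touched rules. If $o_t$ is untouched, it is a candidate in round $t$. Hence a query $r_t$ is made, and
\[
|C_{o_t}\setminus P_b|\le2B_t(o_t)\le2B_t(r_t)\le2|C_{r_t}|.
\]
The queries are distinct and touched, so the untouched optimal rules cover at most $2W$ sentences outside $P_b$. The touched ones cover at most $W$. Thus $\OPT\le\ALG+3W$.

Finally, each sentence lies in at most $\Delta$ rules, so $2\delta W\le\Delta|P_b|$. Summing over the seed and the accepted queries, as in Theorem~\ref{thm:main}a, gives $|P_b|\le\Delta\,\ALG/\pi$. Hence $W\le\Delta^2\ALG/(2\pi\delta)$, and the theorem follows.
\end{proof}

\end{document}
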